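\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\Delta}
\newcommand{\mh}{\hat\mu}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Second-Order Optimal Gaussian Bandits with Side Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the first two terms of the optimal instance-dependent regret for Gaussian bandits with a known side information matrix. Atsidakou et al.\ bound this regret by more than sixteen times an LP lower bound, and general-purpose algorithms attain the Graves--Lai constant $C$ when the best arm is unique. We show that, among policies with uniformly polylogarithmic regret, the optimum is $C\log T+\kappa\sqrt{\log T}+o(\sqrt{\log T})$ for an explicit $\kappa$, on every instance where logarithmic regret is possible. If each arm observes itself, this covers all mean vectors, including ties. In that case $\kappa$ is a Gaussian width of the set of optimal dual solutions of the LP, and the remainder is $\log\log T$ times an arbitrarily slowly growing factor. The algorithm attaining $\kappa$ uses the horizon, and we prove that this is necessary in general. Without the horizon, we attain $C\log T+O(\sqrt{\log T})$.
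\end{abstract}

\section{Introduction}

A player who repeatedly chooses among $K$ actions pays for information by playing actions that turn out to be inferior. How much she pays depends on what each action reveals. Under bandit feedback, every inferior action has to be ruled out separately. With side observations, one action may help to rule out several others, and exploration becomes a covering problem with unknown costs and unknown demands.

Wu, Gy\"orgy and Szepesv\'ari \cite{WGS15} proposed a Gaussian model of this situation, in which a known matrix specifies how noisily each arm observes each other arm. Atsidakou, Papadigenopoulos, Caramanis, Sanghavi and Shakkottai \cite{APCSS22} gave an algorithm for arbitrary matrices. They prove a lower bound $(C_{\LP}-o(1))\log T$, where $C_{\LP}$ is the value of a covering linear program (LP). The leading term of their upper bound is at least $4\alpha C_{\LP}\log T$ with $\alpha>4$. For a unique best arm, such constant factors are removed by the general theory of instance-optimal decision making \cite{DM22,WF23}. We ask what the optimal regret is beyond its leading term.

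To see what can happen, suppose that one arm reveals two inferior arms with equal means. Each of the two is ruled out after a random number of observations, with mean of order $\log T$ and standard deviation of order $\sqrt{\log T}$. A player using the revealing arm must wait for the slower of the two tests. This costs an additional $\sqrt{\log T}$, a term with no counterpart under bandit feedback. She may reduce the cost by finishing the slower test with a different arm. We compute how far it can be reduced.

\subsection{Our Contributions}

We identify constants $C$ and $\kappa$, depending on the instance, for which the optimal regret is
\[
C\log T+\kappa\sqrt{\log T}+o(\sqrt{\log T}).
\]
Neither the best arm nor the solution of the LP needs to be unique, and the best arm need not observe itself. The only excluded instances have several best arms, one of which is observed by none of them. There we prove that logarithmic regret is impossible.

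\textbf{Second-order regret lower bound.} In Section~\ref{sec:lower}, we compare a policy with an LP whose demands are random and known in hindsight. This gives the lower bound for all policies with uniformly polylogarithmic regret (Definition~\ref{def:regular}). If the optimal arms observe themselves, the error is $O(\log\log T)$, and $\kappa>0$ exactly when the dual LP has more than one solution.

\textbf{Anytime algorithm with the exact leading constant.} Theorem~\ref{thm:anytime} gives regret $C\log T+O(\sqrt{\log T})$ for an unknown horizon, which is the setting of \cite{APCSS22}. The order of the remainder is optimal whenever $\kappa>0$.

\textbf{Second-order optimal algorithm.} Our main result, Theorem~\ref{thm:horizon}, attains $\kappa$ when the horizon is known. If the optimal arms observe themselves, its remainder exceeds $\log\log T$ only by an arbitrarily slowly growing factor. The algorithm repeatedly predicts the solution of the hindsight LP and stays just below it.

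\textbf{The horizon matters.} Theorem~\ref{thm:separation} exhibits a four-arm feedback graph on which no anytime policy in our class attains $\kappa$.

The implied constants in our bounds depend on the instance, and we make no minimax claim. Complete proofs are in the Appendix.

\subsection{Related Work}

Logarithmic lower bounds go back to \cite{LR85} and, for structured problems, to Graves and Lai \cite{GL97}. For feedback graphs, the LP bound appears in \cite{BES14}. It is matched up to a constant factor in \cite{WGS15} when the LP has a unique solution, and \cite{APCSS22} extends that algorithm to arbitrary matrices. The relation between finite-time and asymptotic optimality on graphs is examined in \cite{MMZ22}.

The Graves--Lai constant is attained or approached for structured bandits in \cite{CMP17,DSK20} and for linear bandits in \cite{LS17,KLVS21}. The frameworks of \cite{DM22,WF23} also allow side observations. Under their conditions, which include a unique optimal decision, our leading term is therefore known. For linear bandits, \cite{KLVS21} leaves the removal of uniqueness as an open problem. To our knowledge, none of these works determines a second-order term. For ordinary bandits, Garivier, M\'enard and Stoltz \cite{GMS19} identify a second-order term of order $\log\log T$.

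The closest results to ours concern sequential design of experiments. Keener \cite{Kee84} and Lalley and Lorden \cite{LL86} study second-order efficiency for testing among finitely many fully specified hypotheses. The recent preprint \cite{BKL26} studies the order of the excess sample size over the information bound, and relates it to the optimal allocations and optimal dual weights. The idea that a degenerate information LP causes a square-root correction belongs to this literature. In our problem the alternatives form a continuum, the costs and demands must be learned, and optimal arms give information for free.

We use several existing techniques. Hindsight LPs and infrequent re-solving with thresholds come from network revenue management \cite{RW08,BW20}. The sequence of pilot, planned exploration and fallback follows \cite{LS17,DM22}. Tracking sums of plug-in allocations is due to \cite{GK16}, and \cite{DK19} uses convexity to handle non-unique allocations. Forced exploration on the scale of an exploration counter is used in \cite{WGS15,APCSS22}.

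\section{Problem Definition}

\paragraph{Model.} There are $K\ge2$ arms with unknown means $\mu\in\R^K$, and a known matrix $\Sigma=(\sigma_{j,i})$ with entries in $(0,\infty]$. Put $a_{ji}=\sigma_{j,i}^{-2}$, and say that $j$ \emph{observes} $i$ if $a_{ji}>0$. A play of $j$ returns an independent $\mathcal N(\mu_i,\sigma_{j,i}^2)$ sample for each $i$ that it observes. We assume that every arm is observed by some arm. Let $\D_i=\max_k\mu_k-\mu_i$, and let $N_j(t)$ count the plays of $j$ in the first $t$ rounds. The regret is
\[
R_T(\mu)=\E[\rho_T],\qquad \rho_T=\sum_j\D_jN_j(T).
\]
A policy may be randomized and may depend on $T$. It is \emph{anytime} if it does not depend on $T$. It is \emph{consistent} if $R_T(\mu)=o(T^p)$ for all $\mu$ and all $p>0$.

\paragraph{Types of instances.} Let $I$ be the set of optimal arms and $o=\min I$. We assume $I\ne[K]$, since otherwise the regret is zero. An arm is \emph{hidden} if no arm of $I$ observes it, and $U$ denotes the set of hidden arms. The instance is
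\begin{itemize}
\item \emph{self-observing} if $I\cap U=\emptyset$;
\item \emph{blind} if $I=\{o\}$ and $o\in U$;
\item \emph{singular} if $|I|\ge2$ and $I\cap U\neq\emptyset$.
\end{itemize}
If the diagonal of $\Sigma$ is finite, every instance is self-observing. A nonempty set of arms is \emph{admissible} if it is a singleton, or if each of its members is observed by some member. Thus $\mu$ is non-singular exactly when $I$ is admissible.

\paragraph{Technical notation.} We write
\[
L=\log T,\qquad \lambda=\log L,\qquad \eta=\sqrt{\lambda/L}.
\]
The smallest and largest positive gaps are $\D_{\min}$ and $\D_{\max}$. The smallest and largest positive $a_{ji}$ are $a_-$ and $a_+$. For an allocation $c$, let $z_i(c)=\sum_jc_ja_{ji}$. The weighted number of samples $\zeta_i(t)=z_i(N(t))$ is called the \emph{clock} of arm $i$. The norm $\|\cdot\|$ is the maximum norm. Throughout, $T$ is sufficiently large. Implied constants may depend on $\mu$, $\Sigma$ and the policy, but not on the random outcome or on a stage index.

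\section{Maximum-Likelihood Estimator and Concentration Bounds}

As in \cite{APCSS22}, the estimator $\mh_i$ is the average of the samples of arm $i$, weighted by their inverse variances. We set $\hat\D_i=\max_k\mh_k-\mh_i$. Our proofs compare estimates at different times, so we place all of them on a single path.

\begin{lemma}\label{lem:bm}
For any policy, the observations can be generated from independent standard Brownian motions $B_1,\dots,B_K$ so that $\mh_i-\mu_i=B_i(\zeta_i)/\zeta_i$ whenever $\zeta_i>0$.
\end{lemma}
\begin{proof}
When $j$ is played and $a_{ji}>0$, return $\mu_i+(B_i(\zeta_i+a_{ji})-B_i(\zeta_i))/a_{ji}$. For each fixed vector $c$, the event $\{N(t)=c\}$ and the history on that event are determined by the policy's randomness and the paths $B_i$ on $[0,z_i(c)]$. The next increments therefore have the required conditional law. The weighted sum of the samples telescopes.
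\end{proof}

Define
\[
h_t=1+\lceil\log(ta_+/a_-)\rceil,\qquad \beta(t)=e^{1/h_t}(h_t+7\log h_t+2).
\]
The function $\beta$ is nondecreasing, and $\beta(T)=L+O(\lambda)$.

\begin{lemma}\label{lem:conc}
\textbf{(a)} There are events $\cU_t$ with $\Pr[\cU_t^c]\le5K^2/(th_t^2)$ such that, on $\cU_t$, at every time up to $t$ at which all clocks are positive,
\begin{equation}\label{eq:pair}
|(\mh_j-\mh_i)-(\mu_j-\mu_i)|\le\sqrt{2\beta(t)(1/\zeta_i+1/\zeta_j)}\qquad\text{for all }i,j.
\end{equation}
In particular, $\sum_t\Pr[\cU_t^c]<\infty$.

\textbf{(b)} Let $\cM$ be the event that $|B_i(z')-B_i(z)|\le15\sqrt{(1+z'-z)\lambda}$ for all $i$ and all $0\le z\le z'\le L^4$. Then $\Pr[\cM^c]=O(L^{-4})$. On $\cM$, we have $|B_i(z)|/z=O(\sqrt{\lambda/z})$ for $1\le z\le L^4$, and
\begin{equation}\label{eq:drift}
\left|\frac{B_i(z)}{z}-\frac{B_i(z')}{z'}\right|=O\left(\frac{\sqrt{(1+|z-z'|)\lambda}}{L}\right)\qquad\text{if }z,z'=\Theta(L).
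\end{equation}
\end{lemma}

Part (a) justifies discarding arms. Part (b) is used to plan exploration, where a polylogarithmic failure probability is affordable.

\section{Second-Order Regret: Lower Bound}\label{sec:lower}

Consistency permits regret $\exp(L^{0.9})$ at an alternative instance, with no uniformity over alternatives. It is therefore too weak to constrain likelihood ratios at the scale $\sqrt L$. We use a mild uniformity requirement, in the spirit of \cite{GMS19}.

\begin{definition}\label{def:regular}
A policy is \emph{regular} if there is a $p$ such that, for all large $T$ and every $\mu$ whose positive gaps lie in $[1/L,L]$, its expected regret in the rounds $t\in(T/2,T]$ is at most $L^p$.
\end{definition}

Any regret bound that is polynomial in $\log T$, $\D_{\max}$ and $1/\D_{\min}$ implies regularity.

\paragraph{The leading coefficient.} Arms outside $U$ can be estimated at no cost. For positive vectors of gaps $g$ and costs $\delta$, indexed by $I^c$, define
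\begin{equation}\label{eq:V}
V(g;\delta)=\min\Big\{\ip{\delta}{c}:\ c\in\R_{\ge0}^{I^c},\ \sum_{k\in\{i,o\}\cap U}\frac1{z_k(c)}\le\frac{g_i^2}2\ \ \forall i\notin I\Big\}.
\end{equation}
Write $V(g)=V(g;\D)$ and $C=V(\D)$. For non-singular instances, $C$ is the Graves--Lai constant of the model.

Suppose that the best arm is unique. The LP of \cite{APCSS22} bounds each summand in \eqref{eq:V} separately. Hence $C=C_{\LP}$ for self-observing instances, and $C_{\LP}\le C\le2C_{\LP}$ for blind ones. The factor $2$ occurs when $K=2$, the best arm observes nothing, and the other arm observes both arms with equal noise.

For demands $d\in\R^U$, consider the covering LP and its dual:
\begin{align}
\LP(d;\delta)&=\min\{\ip{\delta}{c}:\ c\in\R^{I^c}_{\ge0},\ z_i(c)\ge d_i\ \ \forall i\in U\}\label{eq:primal}\\
&=\max\Big\{\ip{y}{d}:\ y\in\R^U_{\ge0},\ \sum_{i\in U}a_{ji}y_i\le\delta_j\ \ \forall j\notin I\Big\}.\label{eq:dual}
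\end{align}
The dual feasible set is a polytope. Let $x(d;\delta)$ be the lexicographically smallest solution of \eqref{eq:primal}. For $\theta\in(0,1]$, define demands $d(g,\theta)$ as follows.
\begin{itemize}
\item In the self-observing case, $d_i=2/g_i^2$, and $\theta$ plays no role.
\item In the blind case, put $v=\theta\min_ig_i^2/2$. Then $d_o=1/v$ and $d_i=1/(g_i^2/2-v)$ for $i\in U\setminus\{o\}$.
\end{itemize}
We set $\LP=\infty$ if a demand is infinite. Taking $v=1/z_o(c)$ in the blind case shows that
\[
V(g;\delta)=\min_{\theta\in(0,1]}\LP(d(g,\theta);\delta).
\]
Let $\theta(g)$ be the minimizer for $\delta=g$, with $\theta(g)=1$ in the self-observing case. Put $\theta^*=\theta(\D)$ and $d^*=d(\D,\theta^*)$. Since $d^*$ is finite, $d(g,\theta)$ is Lipschitz near $(\D,\theta^*)$.

\begin{lemma}\label{lem:stab}
Let $\mu$ be non-singular, and let $\|g-\D\|,\|\delta-\D\|\le\epsilon$ with $\epsilon$ sufficiently small.
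\begin{enumerate}
\item[(a)] The map $x(\cdot\,;\delta)$ is positively homogeneous and Lipschitz, with a constant depending only on $\Sigma$. The point $x(d;\delta)$ is a vertex of the feasible set of \eqref{eq:primal}.
\item[(b)] For every $d$, the point $x(d;\delta)$ is also optimal for $\LP(d;\D)$.
\item[(c)] Every solution $c$ of $V(g;\delta)$ has $\ip{\D}{c}\le C+O(\epsilon)$.
\item[(d)] In the blind case, $\theta^*$ is unique, and $\LP(d(g,\theta);\D)\le C+O(\epsilon)$ implies $|\theta-\theta^*|=O(\sqrt\epsilon)$. This applies in particular to any minimizer $\theta$ for $V(g;\delta)$.
\end{enumerate}
\end{lemma}

\paragraph{The second coefficient.} Each constraint in \eqref{eq:V} bounds the Euclidean norm of $(z_k(c)^{-1/2})_k$ by $g_i/\sqrt2$, so it is jointly convex in $(c,g)$. Thus $V$ is convex. It is locally Lipschitz and has directional derivatives $V'(\D;\cdot)$. Let $\xi_k\sim\mathcal N(0,1/d_k^*)$ be independent for $k\in U$, and let $\xi_k=0$ otherwise. Define
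\begin{equation}\label{eq:kappa}
\kappa=\E[V'(\D;G)],\qquad G_i=\xi_o-\xi_i\quad(i\notin I).
\end{equation}
Convexity and symmetry give $\kappa\ge0$. In the self-observing case, let $Y^*$ be the set of solutions of \eqref{eq:dual} for $(d^*;\D)$. Differentiating \eqref{eq:dual} gives
\begin{equation}\label{eq:width}
\kappa=2\sqrt2\;\E\Big[\max_{y\in Y^*}\sum_{i\in U}\frac{y_iZ_i}{\D_i^2}\Big],\qquad Z_i\text{ independent }\mathcal N(0,1).
\end{equation}
Hence $\kappa>0$ if and only if $Y^*$ has more than one point. This forces $d^*$ to be orthogonal to an edge of the dual polytope. The possible edge directions form a finite set determined by $\Sigma$, so $\kappa=0$ for almost every $\mu$ when the diagonal is finite. Equal gaps are a natural source of $\kappa>0$.

\begin{example}\label{ex}
Let $\mu=(0,-1,-1,-3/2)$. Set $\sigma_{i,i}=\sigma_{4,2}=\sigma_{4,3}=1$, with all other entries infinite. The dual maximizes $2y_2+2y_3+\frac89y_4$ subject to $y_2,y_3\le1$ and $y_2+y_3+y_4\le\frac32$. So $Y^*$ is the segment from $(1,\frac12,0)$ to $(\frac12,1,0)$. This gives $C=3$ and $\kappa=\frac{\sqrt2}{2}\E|Z_2-Z_3|=\sqrt{2/\pi}$.
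\end{example}

\begin{theorem}\label{thm:lower}
Every regular policy satisfies
\[
R_T(\mu)\ge C\log T+\kappa\sqrt{\log T}-
\begin{cases}
O(\log\log T)&\text{if $\mu$ is self-observing,}\\
o(\sqrt{\log T})&\text{if $\mu$ is blind.}
\end{cases}
\]
If $\mu$ is singular, every consistent policy has $R_T(\mu)/\log T\to\infty$.
\end{theorem}

The proof compares $\rho_T$ with a random benchmark $\Phi_T\ge0$ that does not depend on the policy. In the self-observing case, for $i\in U$, put
\[
\Lambda_i(z)=\D_i^2z/2-\D_iB_i(z),\qquad \tau_i=\inf\{z:\Lambda_i(z)=L\},\qquad\Phi_T=\LP(\tau;\D).
\]
Here $\tau_i$ is the clock value at which the log-likelihood ratio against the optimality of $i$ reaches $L$. In the blind case, realize \eqref{eq:kappa} by $\xi_k=B_k(d_k^*L)/(d_k^*\sqrt L)$ for $k\in U$, and put
\[
\bar g=\D+G/\sqrt L,\qquad\Phi_T=LV(\bar g)\ \text{ if }\|G\|\le L^{1/4},\qquad\Phi_T=CL\ \text{ otherwise.}
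\]

\begin{lemma}\label{lem:bench}
We have $\E\Phi_T=CL+\kappa\sqrt L+O(1)$ in the self-observing case, and $\E\Phi_T=CL+\kappa\sqrt L+o(\sqrt L)$ in the blind case. In both cases $\E\Phi_T^2=O(L^2)$, and $\Phi_T=L(C+O(\eta))$ on $\cM$. In the self-observing case, on $\cM$, for all $i\in U$ and $0\le z\le L^4$,
\begin{equation}\label{eq:passage}
\tau_i=L(d_i^*+O(\eta)),\qquad |z-\tau_i|=O\big(|\Lambda_i(z)-L|+\lambda\big).
\end{equation}
\end{lemma}

The hindsight allocation is not monotone in the horizon, whereas the play counts of an anytime policy are. This leads to a strictly larger lower bound.

\begin{theorem}\label{thm:separation}
Let $Z,Z'$ be independent standard normals and $\gamma_0=\E(|Z|-|Z+Z'|)_+>0$. In Example~\ref{ex}, every regular anytime policy satisfies
\[
\limsup_{T\to\infty}\frac{R_T(\mu)-C\log T}{\sqrt{\log T}}\ge\kappa+\frac{\gamma_0}{1+\sqrt2}.
\]
\end{theorem}

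\section{Algorithms and Regret Analysis}

\subsection{Description of the Algorithms and Main Results}

Both algorithms estimate $I$ by a set $\hat I$. When $\hat I$ is admissible, they compute $U$, $d(\cdot,\cdot)$, $\theta(\cdot)$ and $x(\cdot\,;\cdot)$ with $\hat I$ in place of $I$. They also share the following subroutine.

\paragraph{Sweeps.} The \emph{evidence} $\Gamma_i$ against arm $i$ is the largest value taken so far by
\[
\max_j\frac{(\mh_j-\mh_i)_+^2}{2(1/\zeta_i+1/\zeta_j)},
\]
over the times at which all clocks were positive. The \emph{candidates} at level $b$ are $S(b)=\{i:\Gamma_i\le b\}$. A \emph{sweep at level $b$} plays each candidate once if $S(b)$ is admissible, or if $S(b)\ne\emptyset$ and all clocks are at least $b^4$. Otherwise it plays each of the $K$ arms once. The condition involving $b^4$ keeps the regret polylogarithmic on singular instances.

\paragraph{Unknown horizon.} Algorithm~\ref{alg:anytime} explores in blocks. Each block adds one plug-in solution of \eqref{eq:V} to a running target, and so collects about one unit of evidence at a cost of about $C$.

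\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Anytime tracking}\label{alg:anytime}
\For{$s=1,2,\dots$}{
\emph{Block $s$:} play each arm $j$ until $N_j\ge\sqrt s+\sum_{r<s}c_j^r$\;
Set $\hat I\gets\{i:\hat\D_i\le s^{-1/8}\}$, $g\gets(\hat\D_i)_{i\notin\hat I}$ and $c^s\gets0$\;
\If{$\hat I$ is admissible}{
Set $c_j^s\gets s$ for $j\in\hat I$, and $c^s_j\gets\min\{s,\,x_j(d(g,\theta(g));g)\}$ for $j\notin\hat I$\;}
\While{$\beta(t)\le s^2$ and $S(\beta(t))\subseteq\hat I$, where $t$ is the number of rounds played}{
Perform a sweep at level $\beta(t)$\;}
}
\end{algorithm}

\paragraph{Known horizon.} Choose integers $m=m_T\le\lambda^2$ with $m/\lambda\to\infty$. Define the margins
\[
w_1=L(\lambda/m)^{1/5},\qquad w_2=L^{4/5},\qquad w_{r+1}=\sqrt{mw_r}\quad(r\ge2),
\]
and let $n$ be the first index $r\ge3$ with $w_r\le2m$. In stage $r$, Algorithm~\ref{alg:horizon} predicts the total number of plays that each arm needs, and stops $w_r$ plays short of it. The LP costs are frozen after the pilot, and $\theta$ is frozen after stage~3.

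\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Re-solving with shrinking margins}\label{alg:horizon}
Set $b\gets\beta(T)$\;
\emph{Pilot:} play each arm $m$ times. Set $\hat I\gets\{i:\hat\D_i\le(\lambda/m)^{1/4}\}$ and $\delta\gets(\hat\D_i)_{i\notin\hat I}$\;
If $\hat I$ is not admissible, go to the last line\;
Play each arm of $\hat I$ another $\lceil L^3\rceil$ times\;
\For{stage $r=1,\dots,n$}{
Set $g^r\gets(\hat\D_i)_{i\notin\hat I}$. If a coordinate is zero, go to the last line\;
Set $\theta_r\gets\theta(g^{\min\{r,3\}})$ and $x^r\gets x(b\,d(g^r,\theta_r);\delta)$\;
If a demand is infinite or $\|x^r\|>L^2$, go to the last line\;
Play each arm $j\notin\hat I$ until $N_j\ge x_j^r-w_r$\;}
\emph{Completion:} play each arm $3m$ times\;
Perform sweeps at level $b$ until round $T$\;
\end{algorithm}

\paragraph{Main results.}

\begin{theorem}\label{thm:anytime}
Algorithm~\ref{alg:anytime} is anytime, regular and consistent. For every non-singular $\mu$,
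\[
R_T(\mu)\le C\log T+O(\sqrt{\log T}).
\]
\end{theorem}

\begin{theorem}\label{thm:horizon}
Algorithm~\ref{alg:horizon} is regular and consistent, and
\[
R_T(\mu)\le C\log T+\kappa\sqrt{\log T}+
\begin{cases}
O(m_T)&\text{if $\mu$ is self-observing,}\\
o(\sqrt{\log T})&\text{if $\mu$ is blind.}
\end{cases}
\]
\end{theorem}

Combining Theorems~\ref{thm:lower} and~\ref{thm:horizon} gives the following.

\begin{corollary}
For every non-singular $\mu$, Algorithm~\ref{alg:horizon} satisfies $(R_T(\mu)-C\log T)/\sqrt{\log T}\to\kappa$, and no regular policy has a smaller lower limit. If the diagonal of $\Sigma$ is finite, then for every $\mu$,
\[
R_T(\mu)=C\log T+\kappa\sqrt{\log T}+O(m_T),
\]
where $\kappa$ is given by \eqref{eq:width} and $m_T/\log\log T$ may diverge arbitrarily slowly.
\end{corollary}

\subsection{Outline of the Regret Analysis}

\paragraph{Rounds spent in sweeps.} Call a sweep \emph{sound} if, for some $t$, it has level $\beta(t)$, it begins after at most $t$ rounds, and $\cU_t$ holds. Call it \emph{costly} if it plays a suboptimal arm.

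\begin{lemma}\label{lem:sweep}
In a sound sweep, every optimal arm is a candidate. For any $\bar b$, consider the sound sweeps with levels in $\big((16/\D_{\min}^2)^{1/3},\bar b\,\big]$. If $\mu$ is non-singular, at most $K(1+16\bar b/(a_-\D_{\min}^2))$ of them are costly. If $\mu$ is singular, at most $1+\bar b^4/a_-$ more are costly.
\end{lemma}

\paragraph{Rounds spent in blocks.} The information in an allocation is superadditive, so the plug-in solutions need not converge. Block $s$ loses only an amount proportional to the estimation error, which is of order $s^{-1/2}$. Summing over about $L$ blocks gives $O(\sqrt L)$.

\paragraph{Rounds spent in stages.} By Lemma~\ref{lem:stab}(b), using the pilot costs loses nothing in the LP. For $r\ge3$, stage $r$ lasts $O(w_{r-1})$ rounds. By \eqref{eq:drift}, it moves the prediction by $O(\sqrt{w_{r-1}\lambda})=o(w_r)$. The margin absorbs this change, so the final counts are within $O(m)$ of $x^n$. Complementary slackness then bounds the cost of $x^n$ in terms of $\Phi_T$.

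\section*{Conclusion and Further Directions}

We have found the second term of the optimal regret for Gaussian bandits with side observations, and shown that attaining it can require knowledge of the horizon. The best coefficient of $\sqrt{\log T}$ for anytime policies remains open, as does the true order of the remainder on blind instances. It would also be useful to extend the expansion to linear bandits, where there is no longer one independent clock per arm.

\appendix

\section{ML Estimator and Concentration Bounds: Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:conc}}

We use the maximal inequality $\Pr[\sup_{z\le u}|B_i(z)|>x]\le2e^{-x^2/(2u)}$.

\textbf{(a)} Let $Q_i=\sup_{a_-\le z\le a_+t}B_i(z)^2/(2z)$, and define
\[
\cU_t=\{Q_i+Q_j\le\beta(t)\text{ for all }i\ne j\}.
\]
Positive clocks lie in $[a_-,a_+t]$ up to time $t$, so \eqref{eq:pair} follows from Cauchy--Schwarz.

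Put $h=h_t$ and $\gamma=e^{1/h}$. The interval $[a_-,a_+t]$ is covered by $h^2$ intervals of the form $[u,\gamma u]$. Hence $\Pr[Q_i>x]\le2h^2e^{-x/\gamma}$. The independent variables $Q_i/\gamma-\log(2h^2)$ are therefore stochastically dominated by standard exponentials. Since $\beta(t)/\gamma-2\log(2h^2)\ge h+3\log h$,
\[
\Pr[Q_i+Q_j>\beta(t)]\le(1+h+3\log h)h^{-3}e^{-h}\le5/(th^2).
\]
A union bound over pairs completes the proof.

\textbf{(b)} For integers $0\le u<u'\le L^4+1$, each of the inequalities
\[
|B_i(u')-B_i(u)|\le5\sqrt{(u'-u)\lambda},\qquad\sup_{0\le z\le1}|B_i(u+z)-B_i(u)|\le5\sqrt\lambda
\]
fails with probability at most $2L^{-25/2}$. There are $O(L^8)$ of them. Rounding $z$ and $z'$ down shows that together they imply $\cM$. The bound on $|B_i(z)|/z$ is immediate. Finally, the left side of \eqref{eq:drift} is at most
\[
\frac{|B_i(z)-B_i(z')|}{z'}+\frac{|B_i(z)|\,|z-z'|}{zz'}.
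\]
Both terms have the claimed order because $|z-z'|=O(L)$. \qed

\section{Second-Order Regret Lower Bound: Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:stab}}

Parts (a) and (b) are standard in parametric linear programming, and we prove them for completeness. The cone of feasible directions at a feasible point of \eqref{eq:primal} depends only on the set of active constraints. So only finitely many cones occur as $d$ varies.

\textbf{(a)} The point $x(d;\delta)$ is the lexicographic minimizer of $(\ip\delta c,c)$ over the feasible set. It is therefore a vertex, and it is positively homogeneous in $d$. A feasible point is this minimizer if and only if $(\ip\delta u,u)$ is lexicographically nonnegative for every feasible direction $u$.

Every vertex is the image of $d$ under one of finitely many linear maps determined by $\Sigma$. Thus, if $d^r\to d$, the points $x(d^r;\delta)$ are bounded. Consider a convergent subsequence with a constant active set. Its limit is feasible for $d$ and has at least the same active constraints. Its cone of feasible directions is no larger, so the limit is $x(d;\delta)$. This proves continuity.

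Along any segment, two of the linear maps either agree everywhere or agree at most once. So $x(\cdot\,;\delta)$ is piecewise linear along the segment, with finitely many pieces. It is Lipschitz with constant at most the largest norm of these maps.

\textbf{(b)} Fix finitely many generators for each cone. If $\epsilon$ is small, every generator $u$ with $\ip\D u<0$ also has $\ip\delta u<0$. At a point optimal for $\delta$, all generators of its cone have $\ip\delta u\ge0$. They then have $\ip\D u\ge0$, so the point is optimal for $\D$.

\textbf{(c)} A solution of $V(\D;\D)$, multiplied by $1+O(\epsilon)$, is feasible for $g$. The costs $\delta$ and $\D$ agree coordinatewise up to factors $1+O(\epsilon)$.

\textbf{(d)} Let $\phi(v)$ denote $\LP(d(\D,\theta);\D)$ as a function of $v=\theta\D_{\min}^2/2$. It is continuous with values in $(0,\infty]$ and diverges as $v\to0$. So it has a minimizer $v^*$, and $\phi(v^*)=C>0$.

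Let $\phi(v)<\infty$. Each reciprocal demand is affine in $v$ with slope $\pm1$, and its values $u,u'$ at $v,v^*$ lie in $(0,\D_{\max}^2/2]$. We have the identity
\[
\frac2{u+u'}=\frac12\Big(\frac1u+\frac1{u'}\Big)\Big(1-\frac{(u-u')^2}{(u+u')^2}\Big).
\]
The function $\LP(\cdot\,;\D)$ is monotone, convex and homogeneous, and $\phi(v^*)\le\phi(v)$. Hence
\[
C\le\phi\Big(\frac{v+v^*}2\Big)\le\Big(1-\frac{(v-v^*)^2}{\D_{\max}^4}\Big)\phi(v).
\]
It follows that $(v-v^*)^2\le\D_{\max}^4(\phi(v)-C)/C$, which proves uniqueness.

Now take $(g,\theta)$ as in the statement. Put $v=\theta\min_ig_i^2/2$ and $q=\max_i(g_i/\D_i)^2=1+O(\epsilon)$. Then $v/q\le\D_{\min}^2/2$, and the demands defining $\phi(v/q)$ are at most $q\,d(g,\theta)$. So $\phi(v/q)\le C+O(\epsilon)$. This gives $|v/q-v^*|=O(\sqrt\epsilon)$, and hence $|\theta-\theta^*|=O(\sqrt\epsilon)$. The last assertion follows from (c). \qed

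\subsection{Proof of Lemma~\ref{lem:bench}}

\paragraph{Self-observing instances.} We use the mean central limit theorem \cite{Gol10}. It states that if $X_1,\dots,X_r$ are i.i.d.\ with mean zero and variance $\sigma^2$, then the $L^1$ distance between the distribution functions of $\sum_kX_k/(\sigma\sqrt r)$ and $\mathcal N(0,1)$ is at most $\E|X_1|^3/(\sigma^3\sqrt r)$. This distance equals the expected absolute difference under the quantile coupling.

The passage time of $\Lambda_i$ to level $1$ is inverse Gaussian. It has mean $d_i^*=2/\D_i^2$, variance $2(d_i^*)^2$ and finite moments. By the strong Markov property, $\tau_i$ is a sum of $\lfloor L\rfloor$ independent copies of it and a remainder with bounded moments. The $\tau_i$ are independent. They can therefore be coupled with independent standard normals $Z_i$ so that
\[
\E\big|\tau_i-d_i^*(L+\sqrt{2L}Z_i)\big|=O(1).
\]
By \eqref{eq:dual}, with the maximum taken over the vertices of the dual polytope,
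\[
\E\Phi_T=\E\max_y\sum_iy_id_i^*(L+\sqrt{2L}Z_i)+O(1).
\]
Vertices outside $Y^*$ have $\ip y{d^*}\le C-\gamma$ for some $\gamma>0$. Deleting them changes the expectation by at most $\E(O(\sqrt L)\|Z\|-\gamma L)_+=o(1)$. What remains is $CL+\kappa\sqrt L$, by \eqref{eq:width}. Also $\Phi_T=O(\|\tau\|)$, so $\E\Phi_T^2=O(L^2)$.

On $\cM$ we have $\Lambda_i(z)=z/d_i^*+O(\sqrt{(1+z)\lambda})$ for $z\le L^4$. This gives the estimates for $\tau_i$ and $\Phi_T$. With $u=|z-\tau_i|$, we also have
\[
u/d_i^*\le|\Lambda_i(z)-L|+15\D_i\sqrt{(1+u)\lambda}.
\]
Solving for $u$ proves \eqref{eq:passage}.

\paragraph{Blind instances.} The law of $G$ does not depend on $T$. As a function of $G$, the ratio $(\Phi_T-CL)/\sqrt L$ converges pointwise to $V'(\D;G)$. It is $O(\|G\|)$ because $V$ is locally Lipschitz. Dominated convergence gives the expectation. The other claims hold because $\Phi_T=O(L)$ always, and $\|G\|=O(\sqrt\lambda)$ on $\cM$. \qed

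\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Change of measure.} Let $\mu$ be non-singular. We use the argument of \cite{LR85}, uniformly over alternatives. Let $\mathcal A$ be the set of vectors $\mu'$ that agree with $\mu$ outside $U$, satisfy $\|\mu'-\mu\|\le\D_{\max}+1$, and have $\mu'_i=\mu_o'$ for some $i\notin I$. For any $\mu'$ that agrees with $\mu$ outside $U$, the log-likelihood ratio of $\mu$ to $\mu'$ after $T$ rounds is
\[
\ell(\mu')=\sum_{k\in U}\Big[\frac{\zeta_k(\mu_k'-\mu_k)^2}2-(\mu_k'-\mu_k)B_k(\zeta_k)\Big].
\]
Let $\mathcal B=\{\rho_T\le(C+1)L\}$, where $\rho_T$ is always computed with the gaps of $\mu$. On $\mathcal B$, the hidden clocks are $O(L)$, and arms of $I$ are played at least $T/4$ times after round $T/2$.

Consider the grid of multiples of $1/L$ that are at distance at least $1/L$ from every $\mu_k$. Given $\mu'\in\mathcal A$, move each hidden coordinate to the next grid point, strictly downward for $o$ and strictly upward for the others. The result $\mu''$ has $\|\mu''-\mu'\|=O(1/L)$, and it takes $O(L^K)$ possible values. Its positive gaps lie in $[1/L,L]$, and every arm of $I$ is suboptimal for it.

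Regularity and Markov's inequality give $\Pr_{\mu''}[\mathcal B]\le4L^{p+1}/T$. Therefore
\[
\Pr\nolimits_\mu\big[\mathcal B,\ \ell(\mu'')\le L-(p+K+5)\lambda\big]\le TL^{-p-K-5}\Pr\nolimits_{\mu''}[\mathcal B]\le4L^{-K-4}.
\]
Let $\cH_T$ be $\cM$ with all these events removed, so that $\Pr[\cH_T^c]=O(L^{-4})$. On $\cM\cap\mathcal B$, we have $|\ell(\mu')-\ell(\mu'')|=O(1)$. Hence there is a deterministic $L'=L-O(\lambda)$ such that
\begin{equation}\label{eq:llr}
\ell(\mu')\ge L'\quad\text{for all }\mu'\in\mathcal A,\qquad\text{on }\cH_T\cap\mathcal B.
\end{equation}

We will show that $\rho_T\ge\Phi_T-r_T$ on $\cH_T$, where $r_T=O(\lambda)$ in the self-observing case and $r_T=o(\sqrt L)$ in the blind case. This proves the bound, by Lemma~\ref{lem:bench} and the Cauchy--Schwarz estimate $\E[\Phi_T\mathbb I(\cH_T^c)]=O(1/L)$. We may restrict attention to outcomes in $\cH_T$ with $\rho_T\le\Phi_T=L(C+O(\eta))$. For these, $\mathcal B$ and \eqref{eq:llr} hold.

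\paragraph{Self-observing instances.} Raising a single hidden mean $\mu_i$ to $\mu_o$ gives $\Lambda_i(\zeta_i)\ge L'$. If $\zeta_i<\tau_i$, then also $\Lambda_i(\zeta_i)<L$. So \eqref{eq:passage} yields
\begin{equation}\label{eq:cover}
\zeta_i\ge\tau_i-O(\lambda)\quad\text{for all }i\in U,\qquad\text{on }\cH_T\cap\mathcal B.
\end{equation}
Only suboptimal arms advance hidden clocks. Hence $\rho_T\ge\LP((\zeta_i)_{i\in U};\D)\ge\Phi_T-O(\lambda)$.

\paragraph{Blind instances.} For each hidden arm, there is a vector in $\mathcal A$ that changes only its mean. Applying \eqref{eq:llr} to these vectors shows that all hidden clocks are $\Theta(L)$. Let $\tilde\mu$ equal $\mh$ on $U$ and $\mu$ elsewhere. Put $g_i=\tilde\mu_o-\tilde\mu_i$, so that $\|g-\D\|=O(\eta)$.

Fix $i\ne o$. Choose $\mu'$ equal to $\mu$ outside $\{i,o\}$, with $\mu'_i=\mu'_o$. Take this common value to be $\mu_i$ if $i\notin U$, and $(\zeta_i\mh_i+\zeta_o\mh_o)/(\zeta_i+\zeta_o)$ if $i\in U$. Then $\mu'\in\mathcal A$, and completing the square gives
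\[
L'\le\ell(\mu')\le\sum_{k\in\{i,o\}\cap U}\frac{\zeta_k(\mu_k'-\mh_k)^2}2=\frac{g_i^2}{2\sum_{k\in\{i,o\}\cap U}1/\zeta_k}.
\]
Thus $c=(N_j(T)/L')_{j\ne o}$ is feasible for $V(g)$, and its cost is at most $C+O(\eta)$.

Define $\theta$ by $v=1/z_o(c)$. Then $z_k(c)\ge d_k(g,\theta)$ for $k\in U$, with equality for $k=o$. Lemma~\ref{lem:stab}(d) gives $d(g,\theta)=d^*+O(\sqrt\eta)$. Since $L\sqrt\eta=o(L^{4/5})$,
\[
\zeta_o=d_o^*L+o(L^{4/5}),\qquad\zeta_i\ge d_i^*L-o(L^{4/5})\quad(i\in U).
\]
For each $i\neq o$, there are two cases.
\begin{itemize}
\item If $i\notin U$ or $\zeta_i\le d_i^*L+L^{4/5}$, then \eqref{eq:drift} gives $g_i=\bar g_i+O(L^{-3/5}\sqrt\lambda)$.
\item Otherwise, $1/z_i(c)+1/z_o(c)\le\D_i^2/2-\Omega(L^{-1/5})\le\bar g_i^2/2$. Here we used $1/d_i^*+1/d_o^*=\D_i^2/2$ and $\|\bar g-\D\|=O(\eta)$.
\end{itemize}
So $(1+O(L^{-3/5}\sqrt\lambda))c$ is feasible for $V(\bar g)$. It follows that $\rho_T=L'\ip\D c\ge\Phi_T-O(L^{2/5}\sqrt\lambda)$.

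\paragraph{Singular instances.} Take $k\in I\cap U$ and $\epsilon>0$. Let $\mu^\pm$ be obtained by changing $\mu_k$ to $\mu_k\pm\epsilon$. Arm $k$ is uniquely optimal under $\mu^+$ and suboptimal under $\mu^-$. For $A=\{N_k(T)\ge T/2\}$, consistency gives
\[
\Pr\nolimits_{\mu^-}[A]\le T^{-1+o(1)},\qquad\Pr\nolimits_{\mu^+}[A^c]\le T^{-1+o(1)}.
\]
One of $A,A^c$ has probability at least $1/2$ under $\mu$. The KL divergence from the law of the history under $\mu$ to its law under either $\mu^\pm$ is $\epsilon^2\E[\zeta_k(T)]/2$. By data processing, this is at least $(1/2-o(1))L$. Since $\zeta_k(T)\le a_+\rho_T/\D_{\min}$, we get $\liminf R_T/L\ge\D_{\min}/(a_+\epsilon^2)$. Let $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:separation}}

At horizon $T$, put
\[
e_T=\rho_T-\Phi_T,\qquad J_T=N_2(T)+N_3(T),\qquad F_T=\tau_2-\tau_3,\qquad u_i=\zeta_i(T)-\tau_i.
\]
We have $\zeta_i=N_i+N_4$ for $i=2,3$, so $\rho_T=\frac34(\zeta_2+\zeta_3)+\frac14J_T$. On $\cH_T$, by \eqref{eq:passage}, the maximum in \eqref{eq:dual} for the demands $\tau$ is attained in $Y^*$. Hence $\Phi_T=\frac34(\tau_2+\tau_3)+\frac14|F_T|$.

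On $\cH_T\cap\mathcal B$, the identity $F_T=N_2-N_3-u_2+u_3$ and \eqref{eq:cover} give $u_2+u_3\ge(|F_T|-J_T)_+-O(\lambda)$. Thus
\[
e_T=\tfrac34(u_2+u_3)+\tfrac14(J_T-|F_T|)\ge\tfrac14\big|J_T-|F_T|\big|-O(\lambda).
\]
Apply this at horizons $T$ and $T^2$ to a single run of an anytime policy. Since $J_{T^2}\ge J_T$,
\begin{equation}\label{eq:two}
e_T+e_{T^2}\ge\tfrac14(|F_T|-|F_{T^2}|)_+-O(\lambda).
\end{equation}
In fact \eqref{eq:two} holds on all of $\cH_T\cap\cH_{T^2}$. If $\mathcal B$ fails at either horizon, then one excess is at least $L/2$ and the other is at least $-O(\lambda)$, while $|F_T|=o(L)$. The complement of $\cH_T\cap\cH_{T^2}$ contributes at least $-O(1)$ to $\E[e_T+e_{T^2}]$, by Cauchy--Schwarz.

The passage times have independent increments in the level, and each has variance $8$ per unit level. So $(F_T,F_{T^2})/(4\sqrt L)$ converges in law to $(Z,Z+Z')$. Fatou's lemma gives
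\[
\liminf_{T\to\infty}\E[e_T+e_{T^2}]/\sqrt L\ge\gamma_0.
\]
The left side is at most $(1+\sqrt2)\limsup_T\E[e_T]/\sqrt L$. Finally, $\E[e_T]=R_T-CL-\kappa\sqrt L+O(1)$ by Lemma~\ref{lem:bench}. \qed

\section{Algorithms and Regret Analysis: Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:sweep}}

On $\cU_t$, at times up to $t$, inequality \eqref{eq:pair} gives $\Gamma_i\le\beta(t)$ for all $i\in I$. It also gives
\begin{equation}\label{eq:reject}
\Gamma_i>\beta(t)\qquad\text{if }i\notin I\text{ and }\min\{\zeta_i,\zeta_o\}>16\beta(t)/\D_{\min}^2,
\end{equation}
because the right side of \eqref{eq:pair} for the pair $(i,o)$ is then less than $\D_i/2$.

Consider a sound sweep whose level $b$ is in the stated range. Suppose that some $i\notin I$ is a candidate. Then $\min\{\zeta_i,\zeta_o\}\le16b/\D_{\min}^2<b^4$. So the sweep plays either all arms or an admissible set containing both $i$ and $o$. In either case, both clocks increase by at least $a_-$. For each $i$, this happens at most $1+16\bar b/(a_-\D_{\min}^2)$ times.

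Otherwise $S(b)=I$. The sweep is then costly only if $I$ is not admissible and some clock is below $b^4$. Such a sweep increases all clocks by at least $a_-$, so there are at most $1+\bar b^4/a_-$ of them. \qed

\subsection{Proof of Theorem~\ref{thm:anytime}}

Let $\mu$ be non-singular, and let $\epsilon_s=\|\mh-\mu\|$ at the end of block $s$. Define
\[
W(z)=\max_i\sup_{z'\ge z}|B_i(z')|/z'.
\]
Time inversion of Brownian motion gives $\Pr[W(z)>x]\le2Ke^{-zx^2/2}$. Hence $\E W(z)^4=O(z^{-2})$.

Fix a sufficiently large constant $s_\mu$. Let $s_0$ be the least integer at least $s_\mu$ such that $W(a_-\sqrt s)\le s^{-1/8}/2$ for all $s\ge s_0$. For a given $s$, this inequality fails with probability at most $2Ke^{-a_-s^{1/4}/8}$. So $s_0$ has finite moments of all orders. After block $s$, all clocks are at least $a_-\sqrt s$. For $s\ge s_0$, we therefore have $\epsilon_s\le s^{-1/8}/2$, $\hat I=I$ and $\|g-\D\|\le2\epsilon_s$.

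\paragraph{Progress made in blocks.} For $i\notin I$ and $c\in\R_{\ge0}^K$, let
\[
f_i(c)=\frac{\D_i^2}{2(1/z_i(c)+1/z_o(c))}.
\]
This function is monotone, concave and positively homogeneous, hence superadditive. Let $s\ge s_0$. By Lemma~\ref{lem:stab}(c), the plug-in solution is bounded by a constant, so its truncation at $s$ has no effect. Arms $k\notin U$ have $z_k(c^s)\ge a_-s$. It follows that
\[
\ip\D{c^s}\le C+O(\epsilon_s),\qquad f_i(c^s)\ge1-O(\epsilon_s+1/s)\ge\tfrac12.
\]
After block $s\ge2s_0$, we have $f_i(N)\ge\sum_{r=s_0}^{s-1}f_i(c^r)\ge s/4$. The same holds with any optimal arm in place of $o$. So all clocks are at least $\gamma s$, where $\gamma=1/(2\D_{\max}^2)$, and $\epsilon_s\le W(\gamma s)$.

Define the nondecreasing sequence
\[
D_s=s_0^2+\sqrt s+\sum_{r=1}^sW(\gamma r).
\]
Minkowski's inequality gives $\E D_s^4=O(s^2)$. We have $\sum_{r=s_0}^s(\epsilon_r+1/r)=O(D_s)$. For $s\ge2s_0$, the monotonicity of $W$ also gives $s\epsilon_s\le D_s$, and $\Gamma_i\ge f_i(N)(1-2\epsilon_s/\D_i)^2$ after block $s$. Thus there is a constant $M\ge2$ such that
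\begin{equation}\label{eq:evid}
\Gamma_i\ge s-MD_s\quad\text{for all }i\notin I\text{, after block }s.
\end{equation}
For $s<2s_0$, this holds because the right side is negative.

The first $s$ blocks play arm $j$ at most $1+\sqrt s+\sum_{r<s}c^r_j$ times, and $\sum_{r<s_0}c_j^r\le s_0^2$. After enlarging $M$, their total regret is at most $Cs+MD_s$.

\paragraph{Regret due to blocks.} Let $b=\beta(T)$, and let $\nu$ be the least $s$ with $s-MD_s>b$. Then $\nu\ge s_0$ and $\nu^2\ge b$. By \eqref{eq:evid}, once block $\nu$ ends, the while loop runs until round $T$. The regret of the blocks is thus at most
\[
C\nu+MD_\nu\le Cb+(C+1)(\nu-b).
\]
For $s>b$, we have $\Pr[\nu>s]\le\Pr[MD_s\ge s-b]=O(s^2/(s-b)^4)$. Therefore
\[
\E[\nu-b]\le\sqrt b+1+\sum_{s\ge b+\sqrt b}O\Big(\frac{s^2}{(s-b)^4}\Big)=O(\sqrt b).
\]
The blocks contribute $CL+O(\sqrt L)$ to $R_T$.

\paragraph{Regret due to sweeps.} The expected number of unsound sweeps is at most $\sum_t\Pr[\cU_t^c]=O(1)$. Since $\beta(t)\to\infty$, only $O(1)$ sweeps have level at most $(16/\D_{\min}^2)^{1/3}$. A sound sweep with $s\ge s_0$ has $I\subseteq S(\beta(t))\subseteq\hat I=I$, so it is not costly. A sweep with $s<s_0$ has level at most $s_0^2$. By Lemma~\ref{lem:sweep}, the remaining costly sweeps number $O(s_0^2)$. So sweeps contribute $O(1)$ to $R_T$.

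\paragraph{Regularity and consistency.} Now let $\mu$ be any instance with positive gaps in $[1/L,L]$. In this paragraph, constants depend only on $\Sigma$. Put $\bar s=\lceil L^9\rceil$. After block $\bar s$, all clocks are at least $a_-L^{9/2}$. On $\cU_T$, inequality \eqref{eq:pair} then bounds all gap errors by $O(L^{-7/4})$. The threshold defining $\hat I$ is of order $L^{-9/8}$, so $\hat I=I$. By \eqref{eq:reject}, no further block begins before round $T$. Hence, on $\cU_T$, the blocks last $O(\bar s^2)=O(L^{18})$ rounds. The event $\cU_T^c$ adds $O(1)$ rounds in expectation.

Sweeps that meet $(T/2,T]$ have levels in $[L/2,2L]$, and $L/2>(16L^2)^{1/3}$. By Lemmas~\ref{lem:conc} and~\ref{lem:sweep}, the expected number of costly ones is $O(L^4)$. Each round costs at most $L$. The regret in $(T/2,T]$ is therefore $O(L^{19})$, which proves regularity. For a fixed $\mu$, summing over dyadic intervals proves consistency. \qed

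\subsection{Proof of Theorem~\ref{thm:horizon}}

\paragraph{Regularity and unlikely events.} The algorithm always reaches its last line within $O(L^3)$ rounds. On $\cU_T$ all its sweeps are sound, and $T\Pr[\cU_T^c]=O(1)$. If the positive gaps lie in $[1/L,L]$, Lemma~\ref{lem:sweep} gives $R_T=O(L^5)$, with a constant depending only on $\Sigma$. This proves regularity and consistency.

Now fix a non-singular $\mu$. Lemma~\ref{lem:sweep} gives $\rho_T=O(L^3)$ on $\cU_T$. Since $\Pr[\cM^c]=O(L^{-4})$, the complement of $\cM\cap\cU_T$ contributes $O(1)$ to $R_T$. From here on we work on $\cM\cap\cU_T$. By Lemma~\ref{lem:bench}, it suffices to prove $\rho_T\le\Phi_T+O(m)$ in the self-observing case, and $\rho_T\le\Phi_T+o(\sqrt L)$ in the blind case. All clocks are below $L^4$ before the sweeps begin, so Lemma~\ref{lem:conc}(b) applies.

\paragraph{Accuracy of the predictions.} After the pilot, all estimation errors are $O(\sqrt{\lambda/m})$. Hence $\hat I=I$ and $\|\delta-\D\|=o(1)$. By Lemma~\ref{lem:stab}(b), every $x(d;\delta)$ is optimal for the true costs. After the $\lceil L^3\rceil$ plays of each optimal arm, all estimates outside $U$ have error $o(1/L)$. The empirical best arm remains in $I$ until the sweeps begin.

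Put $x^*=x(bd^*;\delta)$. Lemma~\ref{lem:stab}(a) and (d) give
\[
\|x^1-x^*\|=O(L(\lambda/m)^{1/4})=o(w_1).
\]
Since $w_1=o(L)$, all hidden clocks are $\Omega(L)$ after stage~1. For every $r\ge2$, it follows that
\begin{equation}\label{eq:rough}
\|g^r-\D\|=O(\eta),\qquad|\theta_r-\theta^*|=O(\sqrt\eta),\qquad\|x^r-x^*\|=O(L\sqrt\eta)=o(w_2).
\end{equation}
In particular, the algorithm never jumps to its last line early. The hidden clocks are $\Theta(L)$ from the end of stage~1 through the completion step.

\paragraph{The margins are never exceeded.} We claim that
\begin{equation}\label{eq:nested}
\|x^{r+1}-x^r\|\le w_r-w_{r+1}\qquad(1\le r<n).
\end{equation}
For $r=1,2$, this follows from the preceding estimates and $w_{r+1}=o(w_r)$.

Let $3\le r<n$, and assume \eqref{eq:nested} for $r-1$. Stage $r$ then plays each arm at most $2w_{r-1}+1$ times. By \eqref{eq:drift}, $\|g^{r+1}-g^r\|=O(\sqrt{w_{r-1}\lambda}/L)$. Since $\theta_{r+1}=\theta_r$, Lemma~\ref{lem:stab}(a) gives
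\[
\|x^{r+1}-x^r\|=O(\sqrt{w_{r-1}\lambda})=O(w_r\sqrt{\lambda/m}),
\]
with a constant independent of $r$. Also $w_r>2m$, so $w_{r+1}\le w_r/\sqrt2$. Since $\lambda/m\to0$, the claim follows.

By \eqref{eq:nested}, each $x_j^r-w_r$ is nondecreasing in $r$. After stage $r$, therefore,
\begin{equation}\label{eq:counts}
N_j=\max\{m,\lceil x_j^r-w_r\rceil\}\qquad(j\notin I).
\end{equation}

\paragraph{Regret due to sweeps.} We have $w_n\le2m$ and $w_{n-1}=w_n^2/m\le4m$. So stage $n$ and the completion step together last $O(m)$ rounds. At their end,
\[
x_j^n+m\le N_j\le x_j^n+4m+1\qquad(j\notin I).
\]
Hidden clocks then satisfy $\zeta_k\ge b\,d_k(g^n,\theta_n)+a_-m$, and all other clocks are $\Omega(L^3)$. By \eqref{eq:drift},
\[
\hat\D_i=g_i^n+O(\sqrt{m\lambda}/L)=g_i^n+o(m/L)\qquad(i\notin I).
\]
Let $j\in I$ be an empirical best arm. By the definition of the demands, every $i\notin I$ has
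\[
b\Big(\frac1{\zeta_i}+\frac1{\zeta_j}\Big)\le\big(1-\Omega(m/L)\big)\frac{(g_i^n)^2}2+O(L^{-2})<\frac{\hat\D_i^2}2.
\]
Thus $\Gamma_i>b$ for all $i\notin I$. Every sweep has $S(b)=I$, and none is costly. We conclude that
\begin{equation}\label{eq:cost}
\rho_T\le\ip\D{x^n}+O(m).
\end{equation}

\paragraph{Cost of the final prediction: self-observing instances.} Let $\hat d_i=2b/(g_i^n)^2$ for $i\in U$. Let $y$ solve \eqref{eq:dual} for $(\hat d;\D)$, so that $\ip\D{x^n}=\ip y{\hat d}$.

Suppose that $y_i>0$. Complementary slackness gives $z_i(x^n)=\hat d_i$. The value $z$ of the clock $\zeta_i$ when $g^n$ is computed therefore satisfies $z=\hat d_i+O(m)$. Since $g_i^n=\D_i-B_i(z)/z+o(1/L)$,
\[
b=\frac{z(g_i^n)^2}2+O(m)=\Lambda_i(z)+\frac{B_i(z)^2}{2z}+O(m)=\Lambda_i(z)+O(m).
\]
By \eqref{eq:passage}, $z=\tau_i+O(m)$, and hence $\hat d_i=\tau_i+O(m)$. The vector $y$ is bounded and dual feasible, so
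\[
\ip\D{x^n}=\ip y\tau+O(m)\le\Phi_T+O(m).
\]
With \eqref{eq:cost}, this proves the first case.

\paragraph{Cost of the final prediction: blind instances.} By \eqref{eq:nested}, $\|x^n-x^3\|\le w_3=o(\sqrt L)$. So it suffices to bound $\ip\D{x^3}$. Write $g=g^3$, and let $\theta'$ be a minimizer for $V(g;\D)$. Both $\theta'$ and $\theta_3$ are within $O(\sqrt\eta)$ of $\theta^*$.

Put $c=x(d(g,\theta_3);g)$ and $c'=x(d(g,\theta');g)$. The choice of $\theta_3$ gives $\ip g{c-c'}\le0$. By Lemma~\ref{lem:stab}(a) and (b),
\[
\ip\D{x^3}/b-V(g)=\ip\D{c-c'}\le\ip{\D-g}{c-c'}=O(\eta^{3/2}).
\]
Hence $\ip\D{x^3}\le LV(g)+o(\sqrt L)$. It remains to show that $V(g)\le V(\bar g)+o(L^{-1/2})$.

Let $c^*=x^*/b=x(d^*;\delta)$. Call a hidden arm $k$ \emph{tight} if $z_k(c^*)=d_k^*$, and \emph{slack} otherwise. The point $c^*$ is one of finitely many vertices, so positive slacks are bounded below by a constant. Arm $o$ is tight. Otherwise $v=1/z_o(c^*)<v^*$ would be a second minimizer, contradicting Lemma~\ref{lem:stab}(d).

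By \eqref{eq:rough} and \eqref{eq:counts}, each tight arm $k$ has clock $d_k^*L+O(w_2)$ when $g^3$ is computed. By \eqref{eq:drift},
\[
g_i=\bar g_i+O(L^{-3/5}\sqrt\lambda)\qquad\text{for every }i\ne o\text{ that is tight or not hidden.}
\]
Let $g'$ agree with $g$ on these arms and with $\bar g$ on the slack arms. Since $V$ is locally Lipschitz, $V(g')=V(\bar g)+o(L^{-1/2})$.

The point $x(d(g,\theta');\delta)$ solves $V(g)$ and equals $c^*+o(1)$. For a slack arm $i$, we have $1/z_i(c^*)+1/z_o(c^*)\le\D_i^2/2-\Omega(1)$. So the constraint of $i$ in \eqref{eq:V} is strict at this solution. Deleting constraints that are strict at a solution of a convex program does not change its value. After deleting the constraints of the slack arms, we are left with a relaxation of $V(g')$. Therefore
\[
V(g)\le V(g')=V(\bar g)+o(L^{-1/2}).
\]
With \eqref{eq:cost}, this gives $\rho_T\le\Phi_T+o(\sqrt L)$ and completes the proof. \qed

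\end{document}
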